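# A Bloom Filter for Inner Products: Optimal Space for Search over Arbitrary Sparse Real Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector database answers a top-$k$ query by scanning short sketches in memory and re-ranking the surviving candidates from storage. The usual guarantees on the number of candidates require a gap between scores or a model of the data. We determine the memory needed when neither is available. For arbitrary real vectors with at most $\psi$ non-zero entries,

$$\Theta\big(\log(1/\varepsilon)+\log\min\{\psi,\log(1/\delta)\}\big)$$

bits per non-zero are necessary and sufficient to keep each document above a score threshold with probability $1-\delta$, while keeping only an $\varepsilon$ fraction of the collection in error. This holds for worst-case collections and queries, apart from a shared table whose size does not grow with the collection. For fixed $\varepsilon$ and $\delta$ the cost per non-zero is a constant, whatever the dimension, the numerical precision, or the margins. Given samples from any query distribution, each document can be encoded on its own in polynomial time. We derive an algorithm for exact top-$k$ retrieval and extend the index to insertions and deletions.

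## 1 Introduction

Maximum Inner Product Search asks for the $k$ documents in a collection $\mathcal X\subset\mathbb R^n$ that score highest against a query $q$:

$$\operatorname*{arg\,max}^{(k)}_{x\in\mathcal X}\ \langle q,x\rangle. \tag{1}$$

Large systems solve it in two stages. They scan a short *sketch* of each document in memory, then *fetch* $k'$ candidates from storage and score them exactly. Bruch, Nardini, Ingber and Liberty [5] built such a system, Sinnamon, for streaming collections of sparse real vectors. An inverted index records which coordinates are non-zero, and the sketch bounds their values from above and below. They analyzed its score error for independent coordinates. They left open how large $k'$ must be for a given accuracy, and how much a known distribution can shrink the sketch.

A bound on the score error cannot settle the first question, because any number of documents may lie within that error of the $k$th score. What is needed is the guarantee of a Bloom filter: retain the true answers and few others, on every input. It is not clear that a short sketch can offer this. Signed terms cancel, so the least significant bits of the values may decide the ranking.

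Say that $x$ *matches* the threshold query $(q,\tau)$ if $\langle q,x\rangle>\tau$. A *filter* keeps or discards each of the $N$ documents without fetching it. We make two demands:

1. Every match is kept with probability at least $1-\delta$.
2. The expected number of non-matches kept is at most $\varepsilon N$.

The first demand applies to each query–document pair separately. An average guarantee would permit losing all of the top $k$.

We show that the optimal number of bits per non-zero is $\Theta(b)$, where

$$b=\log\frac2\varepsilon+\log\min\Big\{\psi,\ \log\frac2\delta\Big\}. \tag{2}$$

As in [5], the supports are held in an inverted index and counted separately.

The upper bound comes from a filter that we call **Clove**. Its documents share a table of sample queries. For an arbitrary query distribution, the table is drawn independently of the collection, and encoding and decoding take polynomial time (Theorem 9). For every collection there is also a random table that works for every query in a given finite universe, such as all floating-point queries (Theorem 10). Exact top-$k$ retrieval then needs $k+O(\varepsilon N+1/\varepsilon)$ fetches in expectation, ties aside (Corollary 11). The matching lower bound applies even to indexes that encode the whole collection jointly (Theorem 12).

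Section 2 reviews earlier work. Section 3 presents a simple baseline and Section 4 describes Clove. Section 5 contains the proofs, and Section 6 discusses limitations.

## 2 Related Work

Inner products can be sketched to a given additive error with optimal space [1, 17], and practical quantizers come with similar guarantees [10, 19]. These results separate a match from a non-match only when their scores differ by more than the error. Xiao and Cao [18] bound the probability that quantization flips a comparison, and their bound accordingly includes the probability of a close call. Our bounds have no such term.

Vapnik–Chervonenkis (VC) theory gives sketches of $O(d\log(1/\varepsilon))$ bits in dimension $d$ that answer most halfspace queries correctly [11, 12, 14]. Their errors are two-sided and are controlled only on average. Protecting $k$ matches among $N$ documents in this way requires an error rate below $k/N$, and so about $\log(N/k)$ bits per coordinate.

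The closest results come from discrete geometry. Matoušek's partition theorem [15] gives filters with $\delta=0$ and constants that depend on $d$. The container lemma of Braverman, Kol, Moran and Saxena [4] gives $O(\log(d/\varepsilon))$ bits per coordinate for a fixed query distribution. So does vertical decomposition, whose cells are defined by $2d$ hyperplanes [9]. To our knowledge, this was the best bound for arbitrary real inputs. We prove that it is optimal for $\delta=0$, and that for $\delta>0$ the dimension can be replaced by $\log(1/\delta)$.

We borrow several tools: random sampling arguments [6, 13], volume sampling [7], column selection [3], and the count of regions in a tropical hyperplane arrangement [8]. Our use of the minimax theorem parallels the reweighting in [15].

## 3 Fence: A Baseline That Never Misses

Append the coordinate $1$ to the document and $-\tau$ to the query. A query is then a linear form $q$ on $\mathbb R^d$, and it matches when its *value* $q(x)$ is positive. For now, queries come from an arbitrary distribution $\mu$. The encoder and decoder share a table of independent samples from $\mu$ and a source of random coins. A quantity is *public* if the decoder can compute it from these and from the bits sent so far.

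Our filters rewrite a query until it is decided. We allow two verdicts, *keep* and *discard*, as queries of value $+1$ and $-1$. Verdicts are never rewritten.

A **reduction** sends some bits, replaces $x$ by $x'\in\mathbb R^{d'}$, and defines a public randomized map from $q$ to queries $q^1,\dots,q^t$ on $\mathbb R^{d'}$. It has two error parameters.

- Its **leak** is at most $\delta$ if, for every table and every $q$ with $q(x)>0$, the probability that all $q^a(x')\le0$ is at most $\delta$.
- Its **loss** is at most $\varepsilon$ if the probability that $q(x)\le0$ and some $q^a(x')>0$ is at most $\varepsilon$. This probability is over the table, the coins and a fresh $q\sim\mu$.

Reductions compose. The next reduction is run for the distribution of a uniformly chosen $q^a$. Its samples are obtained by passing unused table entries through the earlier maps. Its loss counts $t$ times, by a union bound. Its leak counts once, because one positive branch suffices. In dimension zero we discard the zero form, and the document is kept if some branch ends in *keep*.

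We often use *exchangeability*: if a symmetric rule singles out at most $r$ of $M+1$ independent queries, it singles out the fresh one with probability at most $r/(M+1)$. Naming up to $r$ of $M\ge r$ samples takes $O(r\log(2M/r))$ bits.

**Lemma 1.** *Let $W$ be a public set of coordinates, and suppose every form involves at most one coordinate of $W$. Then $W$ can be removed with $t=1$, no leak, loss $\varepsilon$, and $O(|W|\log(2/\varepsilon))$ bits.*

*Proof.* Classify a form by its coordinate $v\in W$ and the sign of its coefficient $c_v$. Take $\lceil2|W|/\varepsilon\rceil$ samples. In each class, name a sample $q_i$ of non-positive value that minimizes $|q_i(x)|/|c_{iv}|$.

Map a form $q$ in this class to $q-(c_v/c_{iv})q_i$, or to *keep* if no sample was named. The new form does not involve $W$, and its value is at least $q(x)$. A non-positive fresh query becomes positive only if it is the strict minimizer of its class. At most $2|W|$ queries are strict minimizers, so exchangeability bounds the loss. ∎

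The baseline, **Fence**, applies Lemma 1 to one coordinate at a time with loss $\varepsilon/d$. It never misses a match and uses $O(d\log(2d/\varepsilon))$ bits. This is vertical decomposition [9]. Like Sinnamon, it substitutes an upper or a lower bound according to the sign of the query entry. Here, however, each bound is a linear function of the remaining coordinates.

## 4 Clove: A Dimension-Free Filter

Fence pays $\log d$ bits per coordinate because all its errors push in the same direction. Unbiased rounding makes errors cancel, but it requires the decoder to know a suitable scale for every coordinate. These scales can be arbitrary real numbers. Clove avoids sending them by expressing each scale in terms of another coordinate.

### 4.1 Indexing

Encoding proceeds in rounds. A round reduces the dimension from $d$ to at most $3d/4$ in three steps.

1. **Remove cancellation.** Replace $x$ by positive numbers $z_1,\dots,z_D$, with $D\le9d/8$, which are the negated values of selected samples. A query becomes a sum $\sum_vc_vz_v$. For most non-matches, the Euclidean norm of the terms is at most $\mathrm{poly}(1/\varepsilon)$ times the absolute value of the sum.
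2. **Round against ceilings.** Choose a set $W$ containing a third of the coordinates. Bound each $z_v$, $v\in W$, by a public multiple $U_v$ of a coordinate outside $W$. Store an unbiased rounding of $z_v/U_v$.
3. **Eliminate.** Each query may exempt one dominant coordinate from rounding. Remove these coordinates with Lemma 1.

The dimension falls geometrically, so the first round dominates the sketch size. Fence finishes the encoding once the dimension is small.

### 4.2 Retrieval

The decoder applies the same rewriting to its query. It cannot compute the size of the rounding error, which depends on coordinates it has not yet decoded. It therefore makes several copies of the query and adds Gaussian noise of the same shape as the error to each. With high probability, one copy has at least the true value. Every copy is again a linear form, so the next round applies to it.

For sparse vectors, only documents in the query's inverted lists are decoded. We say that the query *touches* them. All other documents have score zero.

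### 4.3 Insertions and Deletions

When queries follow a fixed distribution, each document is encoded independently on arrival. Deleting it removes its postings and its sketch.

For worst-case queries the table depends on the collection (Theorem 10), and we work in batches. Let $M$ bound the number of bits in a table. New documents wait uncompressed in a buffer. Whenever it holds $M$ documents, they are encoded as a batch with its own table. Once half of a batch has been deleted, the rest return to the buffer.

Charging each returned document to a deletion gives $O(1)$ amortized encodings per update. Every batch is at least half full. Hence tables cost at most two bits per live document, and a query keeps at most $2\varepsilon N$ non-matches in expectation.

## 5 Analysis

### 5.1 Notation and Tools

Logarithms are binary, norms are Euclidean, and $c\circ z$ is the entrywise product. We assume $0<\varepsilon\le1/2$ and $0\le\delta\le1/2$. Every step uses new samples and new coins. Queries and updates are chosen independently of these.

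For a non-zero vector $c$ and a positive vector $y$, a *race* draws independent standard exponentials $E_v$. Its *winner* maximizes $c_v^2y_v^2/E_v$. We use two standard facts:

- The winner is $v$ with probability proportional to $c_v^2y_v^2$.
- The winning value is $\|c\circ y\|^2/E$, where $E$ is a standard exponential independent of the winner.

**Lemma 2.** *Let the encoder know $y\in\mathbb R_{>0}^D$.*

*(a) For a public non-negative $M\times D$ matrix $\beta$ without zero rows, $\lceil\log\binom{M+D}{D}\rceil$ bits suffice to communicate a maximizer of $\beta_{iv}y_v$ in every row $i$.*

*(b) For any distribution of $c$, $O(D\log(2/\gamma))$ bits suffice to communicate a positive vector $\hat y$ with the following property. On a fresh $c\ne0$, the races for $y$ and $\hat y$ with the same exponentials have different winners with probability at most $\gamma$.*

*Proof.* (a) Send the number of rows won by each column. The decoder finds an assignment $j$ with these counts that maximizes $\prod_i\beta_{i,j(i)}$, which is a transportation problem. The counts fix $\prod_iy_{j(i)}$. So this assignment also maximizes $\prod_i\beta_{i,j(i)}y_{j(i)}$, and it picks a maximizer in every row.

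(b) When maximizers are unique, (a) shows that the counts determine them. Breaking ties by smallest index amounts to perturbing $y$ slightly. Thus, as $y$ varies, $M$ races have at most $\binom{M+D}{D}$ patterns of winners.

Send the winners of $M=O((D/\gamma)\log(2/\gamma))$ sample races. The decoder chooses any $\hat y$ with the same unique winners. By the double-sampling bound [2], some such $\hat y$ has error above $\gamma/2$ with probability at most $2\binom{2M+D}{D}2^{-\gamma M/4}\le\gamma/2$. ∎

The next statement is the dual-set spectral–Frobenius sparsification lemma, with four times as many columns as the rank.

**Lemma 3** (Boutsidis, Drineas and Magdon-Ismail [3]). *Given a subspace $V\subseteq\mathbb R^D$ and costs $a_v\ge0$, one can compute in polynomial time a non-negative diagonal matrix $S$ with at most $4\dim V$ non-zero entries such that $\|Su\|\ge\|u\|/2$ for all $u\in V$ and $\sum_vS_{vv}^2a_v\le\sum_va_v$.*

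### 5.2 Removing Cancellation

For a positive vector $z$ and a form $c$ with $c\cdot z\neq 0$, write

$$G(c)=\frac{c\circ z}{|c\cdot z|}.$$

The norm of $G(c)$ measures cancellation. Our goal is to bound it independently of $d$.

**Proposition 4.** *With $O(d\log(2/\varepsilon))$ bits, the encoder can replace $x$ by $z\in\mathbb R_{>0}^D$, where $D\le9d/8$, so that the following hold.*

1. *Each form $q$ is mapped to keep, to discard (only if $q(x)=0$), or to a form $c$ with $c\cdot z=q(x)$.*
2. *Except with probability $3\varepsilon$, a fresh form of non-positive value is discarded or has $c\cdot z<0$ and $\|G(c)\|\le K$. Here $K=(C/\varepsilon)^{20}$ and $C$ is an absolute constant.*

We first choose a basis in which large cancellation is confined to few directions.

**Lemma 5.** *Let $A=60/\varepsilon^2$. With $O(d\log(2/\varepsilon))$ bits one can achieve item 1 with $D\le d$. Moreover, the encoder knows subspaces $V_s$ of dimension at most $s$ such that, except with probability $2\varepsilon$, a fresh form of non-positive value is discarded or satisfies*

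$$c\cdot z<0,\qquad \|G(c)\|^2\le Ad^2,\qquad \operatorname{dist}(G(c),V_s)^2\le Ad^2/s^2\quad\text{for all }s\ge1.$$

*Proof.* Take $M=\lceil3d/\varepsilon\rceil$ samples. Name a basis for the span of the samples of value zero, and discard forms in that span. A fresh form of value zero lies outside it with probability at most $d/(M+1)$.

Scale the negative samples to have value $-1$. Among them, draw a basis $B$ of their span with probability $P(B)$ proportional to its squared volume, and name it. Set $z_v=-q_v(x)$ for each original sample $q_v$ in $B$. Map $q=-\sum_{v\in B}c_vq_v$ to $c$, and keep all remaining forms.

Consider the matrix whose rows are the vectors $G$ of the negative samples outside $B$. Choose *pivot* rows greedily, each as far as possible from the span of the earlier ones, breaking ties by random labels. Let $V_s$ be the span of the first $s$ pivots, or of all of them if there are fewer. Let $\Delta_1\ge\Delta_2\ge\cdots$ be the successive distances.

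To analyze this, run the procedure on all $M+1$ queries, including the fresh one. The squared $s\times s$ minors of the matrix are the ratios $P(B')/P(B)$ with $|B'\setminus B|=s$. Exchanging the sums over $B$ and $B'$ shows that their sum $X_s$ satisfies

$$\mathbb E X_s\le\binom ds\binom{M+1}s.$$

By Markov's inequality, except with probability $\varepsilon$, every $X_s$ is at most $2^s/\varepsilon$ times this bound. The Cauchy–Binet formula then gives

$$\Delta_s^{2s}\le(\Delta_1\cdots\Delta_s)^2\le X_s\le(Ad^2/s^2)^s.$$

Every row has norm at most $\Delta_1$ and lies within $\Delta_s$ of $V_s$. So every row satisfies the stated bounds.

The fresh query is in $B$ or is a pivot with probability at most $2d/(M+1)$. Conditioned on its absence from $B$, the basis has the law it would have on the other $M$ samples. If it is not a pivot either, it does not affect the pivots. The two runs can therefore be coupled to agree, and the total failure probability is at most $\varepsilon+3d/(M+1)\le2\varepsilon$. ∎

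The next lemma reduces cancellation by a constant factor. Its cost is small when the cancellation is large, because only a few coordinates need attention.

**Lemma 6.** *Let $\alpha$ be below a small absolute constant. Let $\Lambda=\alpha^{-40}$ and $D\le2d$, and let $s$ be an integer with $d\alpha^{10}\le s\le2d\alpha^{10}$. Suppose the encoder knows a subspace $V$ of dimension at most $2s$. Put $g(c)=G(c)/\sqrt\Lambda$, and call $c$ good if*

$$c\cdot z<0,\qquad\|g(c)\|\le1,\qquad\operatorname{dist}(g(c),V)\le\alpha^5.$$

*With $O(d\alpha^5)$ bits, one can append $O(d\alpha^5)$ positive coordinates to $z$ and map each $c$ to a form $c'$ of the same value, so that:*

1. *$G(c')-(G(c),0)$ lies in a fixed subspace of dimension at most $8s$;*
2. *a fresh $c$ is good and has $\|g(c')\|>1/100$ with probability $O(\alpha)$.*

*Proof.* We predict $g$ from a few of its coordinates and subtract the prediction. If $V=0$ there is nothing to do.

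**Step 1: select coordinates.** Let $g^\perp$ be the component of $g$ orthogonal to $V$. Apply Lemma 3, taking $a_v$ to be the average of

$$\mathbf 1_{\rm good}\cdot\big(g_v^2+(g_v^\perp)^2/\alpha^{10}\big)$$

over $O(D/\alpha^2)$ samples. These costs sum to at most $2$. Hence at most a $2\alpha$ fraction of the samples are good and violate

$$\|Sg\|^2+\|Sg^\perp\|^2/\alpha^{10}\le1/\alpha. \tag{3}$$

This inequality is linear in the $D$ parameters $S_{vv}^2$. By uniform convergence for halfspaces, a fresh query is good and violates (3) with probability $O(\alpha)$.

Send the support $I$ of $S$. Since $|I|\le8s$, this takes $O(s\log(1/\alpha))$ bits. Put $y_v=S_{vv}z_v$ for $v\in I$.

**Step 2: learn their relative scales.** Take $\lceil8s/\alpha^4\rceil$ samples. For each one that is non-zero on $I$, run two independent races for $y$. Call the pair of winners $(v,v')$ a *tight edge* if the ratio of the two winning values lies in $[1/3,3]$. This happens with probability $1/2$, independently of the winners. Send the winners by Lemma 2(a), and flag the tight edges.

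A tight edge reveals $y_v/y_{v'}$ within a factor $\sqrt3$. Call the connected components of the tight edges *blocks*. Walk down a spanning tree of each block, correcting each estimate by a factor in $\{1/2,1,2\}$. With $O(|I|)$ bits this defines numbers $y'_v\in[y_v,2y_v)$ that the decoder knows up to one positive factor per block.

Among the tight edges of the samples and the fresh query, at most $|I|$ are bridges. So two races on a fresh query end in different blocks with probability at most $2\alpha^4$.

Apply Lemma 2(b) with $\gamma=\alpha^4$. Let $J(c)$ be the block of the predicted winner of one race. An independent race ends outside $J(c)$ with probability at most $3\alpha^4$. By Markov's inequality, except with probability $3\alpha$, at most an $\alpha^3$ fraction of $\|Sg\|^2$ lies outside $J(c)$.

Let $S'$ be diagonal with entries $y'_v/z_v$ on $I$, so that $S\le S'\le2S$. Let $\varphi$ be $S'g$ with its entries outside $J(c)$ set to zero. Then

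$$\varphi=\frac{\kappa_{J(c)}}{|c\cdot z|}\,w(c), \tag{4}$$

where the vector $w(c)$ is public and $\kappa_J>0$ depends only on the block. If $c$ vanishes on $I$, set $\varphi=w(c)=0$.

There is a linear map $T$ of norm at most $2$ with $TS'u=u$ for all $u\in V$. It satisfies

$$g-T\varphi=g^\perp-TS'g^\perp+T(S'g-\varphi).$$

Outside the exceptional events, a good query has $\|S'g^\perp\|\le2\alpha$ and $\|S'g-\varphi\|\le2\alpha$. It therefore has

$$\|g-T\varphi\|\le9\alpha,\qquad\|\varphi\|\le2\alpha^{-1/2}. \tag{5}$$

Call a good query *regular* if (5) holds. A fresh query is good but not regular with probability $O(\alpha)$.

**Step 3: subtract a prediction.** For a regular query with $\varphi\ne0$, choose $\theta\ge1$ so that $u=\theta\varphi$ has norm equal to the least power of two that is at least $\max\{\|\varphi\|,\alpha\}$. Call the query *heavy* if $\|\varphi\|\ge\alpha$, in which case $\theta<2$. Put $f=\theta g$ if it is heavy, and $f=0$ otherwise. For all other queries put $u=0$ and $f=0$. In every case,

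$$\|f-Tu\|\le18\alpha.$$

Take $M=\lceil8s/\alpha\rceil$ samples $c_1,\dots,c_M$. For each, send $\|u_i\|$ and whether it is heavy, using $O(\log(1/\alpha))$ bits. By (4), the decoder now knows $u_i=p_iw(c_i)$ and the scalar $p_i$. Append the coordinate $|c_i\cdot z|$ to $z$ for each heavy sample.

Given $c$, the decoder finds the minimum-norm solution $\lambda'$ of $\sum_i\lambda'_iu_i=w(c)$, taking $\lambda'=0$ if there is none. It sets $\nu_i=\lambda'_ip_i$ for heavy $i$ and outputs

$$c'=\Big(c-\sum_{i\text{ heavy}}\nu_ic_i,\ -\nu\Big).$$

Each heavy sample has negative value, so $c'$ has the same value as $c$. The vector $\lambda'$ lies in the column space of the matrix with rows $u_i$. That space has dimension at most $|I|$, which proves item 1.

For item 2, give the fresh query index $0$. Let $P$ be the orthogonal projection onto the column space of the matrix with rows $u_0,\dots,u_M$. Its trace is at most $8s$. By exchangeability, $P_{00}\le1/2$ except with probability $2\alpha$.

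In that case, $\lambda_i=P_{0i}/(1-P_{00})$ is the minimum-norm solution of $\sum_{i\ge1}\lambda_iu_i=u_0$, and

$$\|\lambda\|^2=\frac{P_{00}}{1-P_{00}}\le1.$$

Let $e$ be the matrix with rows $f_i-Tu_i$. Then

$$f_0-\sum_{i\ge1}\lambda_if_i=\frac{(e-Pe)_0}{1-P_{00}}.$$

The rows of $e-Pe$ are exchangeable, and their average squared norm is at most $(18\alpha)^2$. Except with a further probability $\alpha$, the left side has norm at most $36\sqrt\alpha$.

Suppose the fresh query is regular. If $\varphi=0$, then $c'=(c,0)$ and $\|g(c')\|\le9\alpha$. Otherwise $u_0=p_0w(c)$ and $\lambda=p_0\lambda'$. Different blocks have disjoint supports, so $\lambda$ involves only samples of the fresh query's block. Equation (4) gives

$$\nu_i\frac{|c_i\cdot z|}{|c\cdot z|}=\lambda_i\frac{\theta_i}{\theta_0}.$$

The old coordinates of $g(c')$ are therefore $g(c)-\theta_0^{-1}\sum_i\lambda_if_i$, and the new ones have norm at most $2/\sqrt\Lambda$.

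If the fresh query is heavy, the old coordinates have norm at most $36\sqrt\alpha$. If it is not, then $f_0=0$ and (5) gives $\|g(c)\|\le11\alpha$. In both cases,

$$\|g(c')\|\le47\sqrt\alpha+2\alpha^{20}\le1/100.$$

The three steps together send $O(s/\alpha^4)=O(d\alpha^5)$ bits and append at most $M$ coordinates. ∎

*Proof of Proposition 4.* Apply Lemma 5. Set

$$\Lambda_t=Ad^2/10^{4t},\qquad\alpha_t=\Lambda_t^{-1/40},\qquad s_t=10^t\lceil d\Lambda_0^{-1/4}\rceil.$$

We apply Lemma 6 for $t=0,1,\dots$ as long as $\Lambda_t>K^2$. For large $C$ we have $K^2\ge A^4$. So if any stage is run, then $d\Lambda_0^{-1/4}\ge1$, and $s_t$ is in the range that the lemma requires.

Before stage $t$, the accumulated change in $G$ lies in a subspace $Z_t$ of dimension at most $s_t$. This follows by induction, since $s_t+8s_t\le s_{t+1}$. Use $V=V_{s_t}+Z_t$ in stage $t$. A query on which no step has failed has $\|G\|^2\le\Lambda_t$ and

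$$\operatorname{dist}(G,V)^2\le Ad^2/s_t^2\le A\Lambda_t^{1/2}\le\Lambda_t^{3/4}.$$

It is therefore good for stage $t$, which reduces $\|G\|^2$ to at most $\Lambda_{t+1}$.

The $\alpha_t$ grow geometrically and stay below $\varepsilon/C$. For large $C$, the stages together send $O(d)$ bits, append at most $d/8$ coordinates, and fail with probability at most $\varepsilon$. ∎

### 5.3 Removing Coordinates

We next construct the ceilings. One coordinate of each query is exempt, because a term that dominates all others may have no useful bound in terms of them.

**Lemma 7.** *With $O(D\log(2/\varepsilon))$ bits, one can make the following public:*

- *a set $W$ of at least $D/3$ coordinates;*
- *for some $v\in W$, an expression for a ceiling $U_v\ge z_v$ as a known multiple of a coordinate outside $W$;*
- *a randomized rule that assigns an index $j=j(c)$ to every non-zero form.*

*Except with probability $7\varepsilon$, for a fresh $c\ne 0$, every $v\in W\setminus\{j\}$ with $c_v\ne0$ has a ceiling, and*

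$$\sum_{v\in W\setminus\{j\}}c_v^2U_v^2\le\frac3{\varepsilon^2}\|c\circ z\|^2. \tag{6}$$

*Proof.* Let $j(c)$ be the predicted winner of a race for $z$, using Lemma 2(b) with $\gamma=\varepsilon$. Define the public numbers

$$\beta_v=\frac{|c_v|/\sqrt{E_v}}{|c_j|/\sqrt{E_j}}.$$

Call $c$ *proper* if the prediction is correct. Then $\beta_vz_v\le z_j$ for all $v$.

**Floors.** Take $M=\lceil D/\varepsilon\rceil$ samples. For each coordinate $u$, let $F_u\le z_u$ be the largest value of $\max_{v\ne u}\beta_vz_v$ among proper samples with $j=u$. Let $F_u=0$ if there is no such value. When $F_u>0$, name a sample that attains it and send the maximizing coordinate $\pi(u)$. By Lemma 2(a), these coordinates cost $O(D)$ bits in total. Now $F_u$ is a public multiple of $z_{\pi(u)}$.

The graph with edges $u\to\pi(u)$ has no loops and has out-degree at most one, so it is 3-colorable. Let $W$ be a largest color class.

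Define $R(c)=z_j$ if $j\notin W$, and $R(c)=F_j$ otherwise. Then $R(c)\le z_j$, and $R(c)$ is zero or a public multiple of a coordinate outside $W$. Call a proper query *anchored* if $\beta_vz_v\le R(c)$ for all $v\ne j$. A proper fresh query that is not anchored is the strict maximizer for its coordinate $j$. This has probability at most $\varepsilon$.

**Ceilings.** Take $M$ new samples. For $v\in W$, let $U_v$ be the minimum of $R(c_i)/\beta_{iv}$ over anchored samples with $j(c_i)\ne v$ and $\beta_{iv}>0$, if any exist. Then $U_v\ge z_v$.

Flag which ceilings exist. Send the minimizing samples by Lemma 2(a), with rows $v$, columns $i$, and the encoder's weights $1/R(c_i)$. Entries with $v=j(c_i)$ are set to zero. Ineligible samples receive count zero, so the decoder need not identify them.

The fresh query is a strict minimizer for some $v$ with probability at most $\varepsilon$. Otherwise, if it is anchored, all the required ceilings exist and $\beta_vU_v\le z_j$. Equivalently,

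$$\max_{v\in W\setminus\{j\}}\frac{c_v^2U_v^2}{E_v}\le\frac{c_j^2z_j^2}{E_j}=\max_v\frac{c_v^2z_v^2}{E_v}. \tag{7}$$

**From maxima to sums.** Except with probability $\varepsilon$, the right side of (7) is at most $\|c\circ z\|^2/\varepsilon$. The left side needs care because $j$ depends on the exponentials.

Sort the numbers $c_v^2U_v^2$ in decreasing order. Consider three index sets: the first position, the odd positions, and the even positions. Call their sums $\Sigma_1$, $\Sigma_o$ and $\Sigma_e$. These sets do not depend on the fresh exponentials. Except with probability $3e^{-1/\varepsilon}\le3\varepsilon$, each sum is at most $1/\varepsilon$ times the maximum of $c_v^2U_v^2/E_v$ over its set.

The left side of (6) is at most

- $2\Sigma_e$, if $j$ is in the first position;
- $\Sigma_1+2\Sigma_e$, if $j$ is in another odd position;
- $2\Sigma_o$, otherwise.

In each case the sets used avoid $j$, so (7) gives (6). ∎

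We can now analyze a whole round.

**Proposition 8.** *For every integer $L\ge1$, there is a reduction from dimension $d$ to dimension at most $3d/4$ with $t=7L$, leak $2e^{-L}$, loss $\varepsilon$, and $O(d\log(2L/\varepsilon))$ bits.*

*Proof.* Apply Proposition 4 and then Lemma 7. Discard the zero form, and keep any form that lacks a required ceiling.

Let $\eta=1/\lceil10LK\varepsilon^{-3/2}\rceil$. For every ceiling, round $\rho_v=z_v/U_v\in(0,1]$ to an adjacent multiple $\hat\rho_v$ of $\eta$, independently and without bias. Send these numbers.

The decoder makes $7L$ copies of $c$. In each copy, and for every $v\in W\setminus\{j\}$, it replaces the term $c_vz_v$ by

$$c_v\big(\hat\rho_v+\eta\sqrt L\,\xi_v\big)U_v,$$

where the $\xi_v$ are new standard Gaussians. Each copy is a linear form in $z$ that involves at most one coordinate of $W$. With $a=(c_vU_v)_{v\in W\setminus\{j\}}$, its value is

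$$c\cdot z+\langle a,\hat\rho-\rho\rangle+\eta\sqrt L\,\langle a,\xi\rangle. \tag{8}$$

*Leak.* Fix any table and any $c$, and condition on $j$. By Hoeffding's inequality, the second term of (8) is at least $-\eta\sqrt L\|a\|$, except with probability $e^{-2L}$. In each copy, the third term is at least $\eta\sqrt L\|a\|$ with probability at least $1/7$. So, except with probability $2e^{-L}$, some copy has value at least $c\cdot z$.

*Loss.* Suppose $c\cdot z<0$, $\|G(c)\|\le K$, and (6) holds. The last two terms of (8) have mean zero and total variance at most

$$2\eta^2L\|a\|^2\le6\eta^2LK^2\varepsilon^{-2}|c\cdot z|^2.$$

By Chebyshev's inequality, some copy is positive with probability at most $42\eta^2L^2K^2/\varepsilon^2\le\varepsilon$.

Finally, remove $W$ by Lemma 1 with loss $\varepsilon/(7L)$. At most $2D/3\le3d/4$ coordinates remain. The total loss is at most $12\varepsilon$, and we rescale $\varepsilon$. ∎

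### 5.4 The Error of One Sketch

**Theorem 9.** *Let $b$ be given by (2) with $\psi=d$. For every distribution $\mu$ of linear forms and every $x\in\mathbb R^d$, Clove uses $\mathrm{poly}(d/\varepsilon)$ shared samples from $\mu$ and produces a sketch of $O(db)$ bits such that:*

1. *for every table and every $q$ with $q(x)>0$, the document is kept with probability at least $1-\delta$;*
2. *for a fresh $q\sim\mu$, the probability that $q(x)\le0$ and the document is kept is at most $\varepsilon$.*

*Encoding and decoding take $\mathrm{poly}(d/\varepsilon)$ operations on real numbers.*

*Proof.* Let $\ell^*$ be the least $\ell\ge0$ with $(3/4)^\ell\log d\le b$. If $\ell^*=0$, which includes the case $\delta=0$, use Fence. Otherwise, set

$$L_\ell=\lceil\ln(1/\delta)\rceil+2+\ell,\qquad N_\ell=\prod_{i<\ell}7L_i,\qquad\varepsilon_\ell=\frac{\varepsilon}{2^{\ell+1}N_\ell}.$$

For $\ell<\ell^*$, apply Proposition 8 with parameters $L_\ell$ and $\varepsilon_\ell$. Then apply Fence with loss $\varepsilon_{\ell^*}$.

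The total leak is at most $\sum_\ell2e^{-L_\ell}\le\delta$. The total loss is at most $\sum_\ell N_\ell\varepsilon_\ell\le\varepsilon$.

Round $\ell$ has dimension at most $(3/4)^\ell d$, and

$$\log(2L_\ell/\varepsilon_\ell)=O\big((\ell+1)(b+\log(\ell+2))\big). \tag{9}$$

The costs of the rounds therefore sum to $O(db)$. By the choice of $\ell^*$, Fence also costs $O(db)$.

At $\ell=\ell^*$, the right side of (9) is $O(b(4/3)^{\ell^*})=O(\log d)$. So the numbers of branches and samples are polynomial. The computations are volume sampling [7], Lemma 3, transportation problems, systems of difference constraints, and linear algebra. All take polynomial time. ∎

### 5.5 Worst-Case Collections and Queries

Fix any finite set $Q$ of threshold queries, such as all queries in a given number format. Let $N_q\le N$ be the number of documents that $q$ touches.

**Theorem 10.** *For every collection of real vectors in $\mathbb R^n$ with at most $\psi$ non-zeros each, there is a random table of at most $n\cdot\mathrm{poly}(\psi/\varepsilon)$ members of $Q$ with the following property. Clove uses $O(b)$ bits per non-zero, and for every $(q,\tau)\in Q$:*

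1. *each match is kept with probability at least $1-\delta$;*
2. *the expected number of non-matches kept is at most $\varepsilon N_q$.*

*Proof.* Untouched documents are decided exactly. Let $m=\mathrm{poly}(\psi/\varepsilon)$ be the number of samples that Theorem 9 needs in dimension $\psi+1$. Each document is encoded on its support and the appended coordinate, using the first $m$ table entries that touch it. If there are fewer than $m$, it is always kept. Item 1 holds for every table.

For a distribution $\nu$ on $Q$, build a table from an infinite independent sequence of draws. Retain a draw if, for some coordinate, it is among the first $m$ draws that are non-zero there. At most $nm$ draws are retained.

The first $m$ draws that touch a document are all retained. They are independent samples from $\nu$ conditioned on touching that document. Write $\mathrm{FP}(q,x)$ for the probability that $x$ is kept as a non-match, suppressing $\tau$. Theorem 9 gives

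$$\sum_{q\text{ touches }x}\nu(q)\,\mathrm{FP}(q,x)\le\varepsilon\sum_{q\text{ touches }x}\nu(q). \tag{10}$$

Now consider the finite game in which one player picks a table and the other picks a query with $N_q>0$. The payoff is the expected number of non-matches kept, divided by $N_q$. Against a mixed strategy $p$ of the second player, draw the table with $\nu(q)\propto p(q)/N_q$. Summing (10) over the documents bounds the payoff by

$$\varepsilon\sum_x\sum_{q\text{ touches }x}\frac{p(q)}{N_q}=\varepsilon.$$

By the minimax theorem, a single distribution over tables achieves this bound for every query. ∎

The size of $Q$ affects only the $\log|Q|$ bits needed for each table entry. For a fixed query distribution $\nu$, inequality (10) gives item 2 on average over queries, with a table that does not depend on the collection.

Theorem 10 also yields exact solutions of (1), with $k'$ determined separately for each query. Let $k_q$ be the number of touched documents that score at least as high as the $k$th best touched document. Without ties, $k_q=k$.

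**Corollary 11.** *Suppose $Q$ contains $(q,\langle q,x\rangle)$ for every document $x$, and let $\delta>0$. With $O(\log(2/\varepsilon)+\log\log(2k/\delta))$ bits per non-zero, one can return an exact top-$k$ set for $q$ with probability at least $1-\delta$, using $k_q+O(\varepsilon N_q+1/\varepsilon)$ fetches in expectation.*

*Proof.* It suffices to rank the touched documents, and we may assume $N_q\ge k$. Build the index with parameters $\varepsilon^2$ and $\varepsilon^2\delta/(2k)$.

Fetch $r=\lceil1/\varepsilon\rceil$ uniformly random touched documents. Sort their scores as $\tau_1\ge\dots\ge\tau_r$, and let $\tau_{r+1}=-\infty$, at which everything is kept. For $i=1,2,\dots$, fetch the touched documents kept for $(q,\tau_i)$. Stop when $k$ fetched documents score at least $\tau_i$, and return the best $k$.

Fix a top-$k$ set. Except with probability $\varepsilon\delta$, none of its members is wrongly discarded at any threshold. In that case the output is correct, and the search stops no later than the first threshold strictly below the $k$th score.

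The expected number of documents above that threshold is at most $k_q+N_q/r$. Non-matches add at most $r\varepsilon^2N_q$ fetches, and the failure event adds at most $\varepsilon\delta N_q$. ∎

### 5.6 Lower Bound

**Theorem 12.** *Let $\psi\ge2$, $\varepsilon\le2^{-10}$ and $\delta\le1/4$. There is a finite set $Q$, independent of $N$, with the following property. Suppose that, on every collection of $N$ vectors in $\mathbb R^\psi$ and every query in $Q$, an index keeps each match with probability at least $1-\delta$ and keeps at most $\varepsilon N$ non-matches in expectation. Then it has $\Omega(N\psi b)$ bits, even with free public coins.*

*Proof.* Split the coordinates into $\lfloor\psi/h\rfloor$ groups of size $h$, and set any leftover coordinates to $1$. Draw each group $X$ of each document independently from a distribution $\pi$. Each query will involve one group.

Let $Y$ consist of the index, the public coins and the decoder's coins. By independence, the index size is at least the sum of the mutual informations $I(X;Y)$ over all groups and documents.

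Suppose that, with probability $p$, the group $X$ lies in a set that is determined by $Y$ and has $\pi$-measure at most $\theta$. Applying the data processing inequality to this event gives

$$I(X;Y)\ge p\log(1/\theta)-1. \tag{11}$$

The right side is linear in $p$, so we may average over documents. Below, probabilities include a uniformly chosen document.

**The term $\log(1/\varepsilon)$.** Take $h=2$. Let $\pi$ be uniform on the vertices of a regular polygon with $\lceil1/\varepsilon\rceil$ sides, rotated so that no coordinate is zero. For each vertex, include a query that matches that vertex alone.

Consider the set of vertices for whose query the document is kept. It contains $X$ with probability at least $3/4$. Its expected measure is at most $2\varepsilon$, so its measure is at most $8\varepsilon$ with probability at least $3/4$. By (11), the average information per group is at least

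$$\tfrac12\log\frac1{8\varepsilon}-1\ge\tfrac14\log\frac1\varepsilon.$$

**The second term.** Take $h=\min\{\psi,\lfloor\log(1/(4\delta))\rfloor\}$. We may assume that $h$ exceeds a large constant, since otherwise the first bound suffices. Let $\pi$ be uniform on $[-1,1]^h$. Include the queries $(\sigma,h^{3/4})$ for all $\sigma\in\{\pm1\}^h$.

Let $\mathcal D$ be the set of $\sigma$ for which the document is discarded, and define

$$\mathcal K=\{x\in[-1,1]^h:\ \langle\sigma,x\rangle\le h^{3/4}\text{ for all }\sigma\in\mathcal D\}.$$

By a union bound, $X\in\mathcal K$ with probability at least $1-2^h\delta\ge3/4$. By Hoeffding's inequality, each query matches with probability at most $e^{-\sqrt h/2}$. The expected fraction of queries that keep the document is thus at most $1/8$. Hence $|\mathcal D|\ge2^{h-1}$ with probability at least $3/4$.

Suppose $|\mathcal D|\ge2^{h-1}$, and put $H(\sigma)=\max_{x\in\mathcal K}\langle\sigma,x\rangle$. For uniform $\sigma$, this function has a median of at most $h^{3/4}$. Flipping one sign changes it by at most $2$, so its variance is at most $h$ by the Efron–Stein inequality. Its mean $w$ is therefore at most $2h^{3/4}$.

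Form the Minkowski average of the $2^h$ reflections $\sigma\circ\mathcal K$. Its support function equals $w$ at every sign vector, so it lies in the $\ell_1$ ball of radius $w$. By the Brunn–Minkowski inequality, its volume is at least that of $\mathcal K$. It follows that

$$\pi(\mathcal K)\le\frac{w^h}{h!}\le\big(2e\,h^{-1/4}\big)^h.$$

By (11) with $p\ge1/2$, the average information per group is $\Omega(h\log h)$.

The two instances give $\Omega(N\psi\log(1/\varepsilon))$ and $\Omega(N\psi\log h)$ bits. Let $Q$ contain the queries of both. ∎

As $N$ grows, the table becomes negligible, and Theorems 10 and 12 agree up to a constant factor.

## 6 Discussion and Conclusion

We determined, up to constants, the memory needed to filter arbitrary real vectors by inner product. Each non-zero costs $\log(1/\varepsilon)$ bits, as a key does in a Bloom filter, plus a doubly logarithmic term for recall. A cost of $\log\psi$ bits appears only when misses must be almost impossible.

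This also answers the question in [5] about the value of knowing the distribution. A sketch computed from the document and public coins alone must meet both guarantees on a collection of one document. It is then a one-way protocol for comparing two numbers, which needs $\Omega(w)$ bits for $w$-bit values [16]. Shared sample queries remove this dependence on precision.

The results have limits. They bound memory and fetches, and decoding still visits every touched document. The constants and polynomials are large, so Clove is not a practical replacement for existing quantizers. For worst-case queries we prove that a suitable table exists, but we do not construct it efficiently. The lower bound concerns threshold filters, and does not cover top-$k$ algorithms that fetch adaptively.

Three questions remain. Can the worst-case table be found in polynomial time? Can the guarantees be maintained against queries that adapt to earlier answers? Can the table be made small enough to help at the sizes of present sparse collections?
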